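# Density estimation over mixture classes when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations are needed to estimate a $d$-dimensional mixture density in $L_2$, when the number of components is unrestricted and the error is measured relative to the norm of a component. For Gaussian mixtures the minimax risk is $n^{-\Theta(\sqrt\rho)}$, where $\rho=\min\{1,(\log n)/d\}$, uniformly in $n$ and $d$. Thus $\exp(\Theta(d^{1/3}))$ observations are necessary and sufficient. The answer is the same for a one-parameter scale family, for the location family, and for all Gaussian densities of bounded height. Kernel estimators and stagewise minimization of the $L_2$ empirical risk need $\exp(\Omega(d))$ observations. The optimal bound is attained by stagewise minimization of an extrapolated empirical risk, and for location mixtures it is attained with $O(n)$ operations. The same upper bound holds for nonparametric mixtures of product densities. For products of the kernel $(1-x^2)_+^a$, $1<a<3$, the threshold is $\exp(\Theta(d^{(a-1)/(2a)}))$, and for the Epanechnikov kernel polynomially many observations suffice.

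**Keywords** Curse of dimensionality · Deconvolution · Greedy algorithms · Minimax risk · Mixture models

## 1 Introduction

Let $X^1,\dots,X^n\in\mathbf R^d$ be independent observations with density $f$. We assume that $f$ belongs to the mixture class

$$\mathcal F(\mathbb G)=\Big\{\int\phi\,dQ(\phi): Q\text{ is a probability measure on }\mathbb G\Big\},$$

where $\mathbb G\subset L_2(\mathbf R^d)$ is a base class of densities. We ask when such a class can be estimated in high dimension.

Klemelä (2007) showed that stagewise minimization of the $L_2$ empirical risk has mean integrated squared error $O(n^{-1/2})$ for finite dimensional base classes, whatever the value of $d$. He proposed mixture classes as a way around the curse of dimensionality. When $d$ grows, the constant in such a bound matters, and we need a unit for the error. We use $B^2$, where $B=\sup_{\phi\in\mathbb G}\|\phi\|_2$. This is the maximal risk of the estimator $\hat f=0$, and it is the unit in which stagewise approximation is dimension free. Define

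$$R_n(\mathbb G)=B^{-2}\inf_{\hat f}\sup_{f\in\mathcal F(\mathbb G)}E_f\|\hat f-f\|_2^2 .$$

This number lies in $[0,1]$ and does not change under affine changes of coordinates. In this unit Klemelä's bound contains the factor $\sup_\phi\|\phi\|_\infty/B^2$, which equals $2^{d/2}$ for Gaussian components. The bound is therefore informative only for exponentially large samples.

We show that a part of this loss is unavoidable and that most of it can be removed. For Gaussian mixtures a fixed small risk requires $\exp(\Theta(d^{1/3}))$ observations. This is so even for a base class with one real parameter, so no entropy condition on the base class excludes the curse. On the other hand, the same number of observations suffices when the components have arbitrary means and arbitrary covariance matrices, subject only to a bound on their height.

The estimator keeps the stagewise algorithm and its fixed weights. Only the linear term of the empirical risk is changed. For location mixtures we also give a version in which every stage is solved explicitly, so that no search over $\mathbf R^d$ is needed.

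For product densities the threshold depends on the shape of the kernel. For the kernels $(1-x^2)_+^a$ every exponent of $d$ between $0$ and $1/3$ occurs. For the Epanechnikov kernel the curse disappears.

The greedy approximation argument is due to Jones (1992) and Barron (1993). Risk bounds for convex hulls of densities were given by Li and Barron (2000), Rakhlin, Panchenko, and Mukherjee (2005), Rigollet and Tsybakov (2007), and Bellec (2019). They involve supremum norms or density ratios. Compton et al. (2026) remove such conditions for the Kullback–Leibler loss, with a bound that is linear in the size of the dictionary. For Gaussian location mixtures Kim and Guntuboyina (2022) found the exact $L_2$ rate $n^{-1}(\log n)^{d/2}$ for fixed $d$. Their constants depend on $d$, and their estimator is a kernel estimator, to which Proposition 1 below applies. Doss et al. (2023) treat growing dimension with a bounded number of components, and Do and Dao (2026) study total variation recovery under a tail condition on the mixing distribution. The closest work in method concerns population recovery on $\{0,1\}^d$, where the exponent $1/3$ was found by Polyanskiy, Suresh, and Wu (2017) and by De, O'Donnell, and Servedio (2017). We discuss this connection in Section 2.2.

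Section 2 defines the estimator. Section 3.1 contains a general error bound and Section 3.2 the minimax results. Section 4 gives examples, Section 5 the proofs, and Section 6 a discussion.

We write $\|x\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for inner products, $\mathrm{co}$ for the convex hull, and $\phi_\theta$ for the density of $N(\theta,I)$. Throughout, $n\ge2$,

$$L=\log n,\qquad \rho=\min\{1,L/d\},$$

and $c,C$ are positive constants which depend on neither $n$ nor $d$.

## 2 Definition of the estimator and related methods

### 2.1 Definition of the estimator

*Stagewise minimization.* Let $\mathcal D$ be a dictionary of functions with $L_2$ norm at most $B$. For each $\phi\in\mathcal D$ let $T(\phi)$ be an estimate of $\langle f,\phi\rangle$.

**Definition 1.** Put $\tilde f_{-1}=0$ and $\pi_k=2/(k+2)$. For $k=0,\dots,M-1$ choose $\tilde\phi_k\in\mathcal D$ which minimizes

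$$\Gamma_k(\phi)=\|(1-\pi_k)\tilde f_{k-1}+\pi_k\phi\|_2^2-2\pi_kT(\phi)$$

up to $\pi_k^2B^2$, and put $\tilde f_k=(1-\pi_k)\tilde f_{k-1}+\pi_k\tilde\phi_k$. The stagewise estimator with linear term $T$ is $\hat f_n=\tilde f_{M-1}$.

Apart from the tolerance, Klemelä's estimator is the case $T(\phi)=n^{-1}\sum_i\phi(X^i)$. This choice is unbiased, but in high dimension the integral $\langle f,\phi\rangle$ comes from a region which contains no observations. For $f=\phi=\phi_0$ it comes from $\|x\|^2\approx d/2$, whereas $\|X^i\|^2\approx d$.

*Extrapolated empirical risk.* We embed $\langle f,\phi\rangle/B^2$ as the value at $z=1$ of a bounded analytic function which is easy to estimate near $z=0$. Let $\Delta=\{z\in\mathbf C:|z-1|<1\}$.

**Assumption 1.** There are $0<\delta\le1/2$ and functions $h_{\phi,z}:\mathbf R^d\to\mathbf R$, for $\phi\in\mathcal D$ and $0<z\le\delta$, such that for every $\phi'\in\mathbb G$:

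1. $z\mapsto\int h_{\phi,z}\phi'$ extends to a holomorphic function on $\Delta$, of modulus at most $1$, whose value at $1$ is $\langle\phi,\phi'\rangle/B^2$;
2. $\int h_{\phi,z}^2\phi'\le n^{1/25}$ for $0<z\le\delta$.

Put $m=\lceil L/20\rceil$, and for $j=1,\dots,m$,

$$z_j=\frac{\delta j}{m},\qquad w_j=1-z_j,\qquad c_j=(1-w_j^2)\prod_{i\ne j}\frac{w_i(1-w_iw_j)}{w_i-w_j}.\tag{1}$$

Let $\bar h$ denote the function $h$ clipped to $[-n^{1/4},n^{1/4}]$.

**Definition 2.** The extrapolated stagewise estimator is the estimator of Definition 1 with

$$T(\phi)=B^2\sum_{j=1}^mc_j\,\frac1n\sum_{i=1}^n\bar h_{\phi,z_j}(X^i).$$

*Remark 1 (Gaussian dictionaries).* For a Gaussian $\phi$ the function $h_{\phi,z}$ will be a multiple of a Gaussian density with the same mean and a much larger covariance; see (5). Thus $T(\phi)$ is an extrapolation in the bandwidth from $m$ oversmoothed kernel estimates.

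### 2.2 Related methods

*Population recovery.* In this problem one estimates the point probabilities of a distribution on $\{0,1\}^d$ from strings whose bits have been flipped or erased. Moitra and Saks (2013) introduced complex analysis to it. Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2017) proved that bit flips lead to sample complexity $\exp(\Theta(d^{1/3}\log^{2/3}(1/\varepsilon)))$. We take from this work the idea of continuing a generating function from a small set near the boundary of a disc. Theorem 4 with a two-point class $\mathbb H$ is a close analogue of their theorem. Arbitrary covariances, the exponents in Theorem 5, and the search over a continuum of centres require further arguments.

*Extrapolation.* The coefficients (1) are those of the classical optimal recovery formula for bounded analytic functions (Osipenko, 1976). Extrapolation from artificially increased noise is familiar from Cook and Stefanski (1994).

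*Finding centres.* The algorithm of Theorem 3 first builds a short list of approximate centres. This resembles list-decodable mean estimation (Diakonikolas, Kane, and Stewart, 2018). Refining centres by estimated posterior means, over decreasing noise levels, is an idea used by Gatmiry, Kelner, and Lee (2024).

## 3 Error bounds

### 3.1 A non-asymptotic error bound

Write $\nu_n(g)=n^{-1}\sum_ig(X^i)-\int gf$ and

$$V_n=\max_{j\le m}E_f\sup_{\phi\in\mathcal D}\big|\nu_n(n^{-1/4}\bar h_{\phi,z_j})\big|.$$

**Theorem 1.** *Let $\mathcal D\subset\mathbb G$ be countable and let Assumption 1 hold. For $f\in\mathcal F(\mathbb G)$ the estimator of Definition 2 satisfies*

$$\frac{E_f\|\hat f_n-f\|_2^2}{B^2}\le\inf_{g\in\mathrm{co}(\mathcal D)}\frac{\|g-f\|_2^2}{B^2}+4n^{-\delta/40}+24n^{-0.12}+24n^{0.34}V_n+\frac8{M+1}.$$

Theorem 1 is proved in Section 5.1.

*Remark 2.* The functions in $V_n$ are bounded by one, so $V_n\le(2\log(2\#\mathcal D)/n)^{1/2}$. No supremum norm of the dictionary appears. As in Klemelä's bound, there is no cost in taking $M$ large.

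### 3.2 Minimax rates

We say that a sequence of base classes, one for each $d$, has *index* $\beta>0$ if

$$c\,n^{-C\rho^\beta}\le R_n(\mathbb G)\le C\,n^{-c\rho^\beta}\qquad\text{for all }n\ge2,\ d\ge1.\tag{2}$$

For $\varepsilon$ below a constant, the smallest $n$ with $R_n(\mathbb G)\le\varepsilon$ then satisfies

$$\log n\asymp\log(1/\varepsilon)+d^{\beta/(1+\beta)}\big(\log(1/\varepsilon)\big)^{1/(1+\beta)}.\tag{3}$$

The upper bounds in Theorems 2, 4 and 5 are attained by the estimator of Definition 2 with any $M\ge n^{1/2}$. They are proved in Section 5.2, and the lower bounds in Section 5.3.

#### 3.2.1 Gaussian mixtures

Consider the classes of densities

$$\mathbb G_{sc}=\{N(0,\sigma^2I):1\le\sigma^2\le2\},\qquad\mathbb G_{loc}=\{\phi_\theta:\theta\in\mathbf R^d\},$$

$$\mathbb G_{all}=\{N(\mu,\Sigma):\mu\in\mathbf R^d,\ \det\Sigma\ge1\}.$$

The last class consists of all Gaussian densities which are no higher than $\phi_0$. In each case $B^2=(4\pi)^{-d/2}$, and $\mathcal F(\mathbb G_{sc})\subset\mathcal F(\mathbb G_{loc})\subset\mathcal F(\mathbb G_{all})$.

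**Theorem 2.** *The classes $\mathbb G_{sc}$, $\mathbb G_{loc}$ and $\mathbb G_{all}$ have index $1/2$, with absolute constants.*

*Remark 3 (Deconvolution).* For location mixtures $f,f'$ with mixing distributions $Q,Q'$,

$$B^{-2}\|f-f'\|_2^2=\iint e^{-\|\theta-\theta'\|^2/4}\,d(Q-Q')(\theta)\,d(Q-Q')(\theta').$$

This is the squared maximum mean discrepancy of Gretton et al. (2012). Hence Theorem 2 also gives the minimax risk for Gaussian deconvolution in this metric, with no assumption on $Q$.

A search over a net of $\mathbb G_{loc}$ costs at least $e^{cd}$ operations, which can be far more than any power of $n$. The next theorem avoids this. Arithmetic operations, elementary functions, and uniform or Gaussian random variates are counted at unit cost.

**Theorem 3.** *There is a randomized estimator, computed with at most $Cn$ operations, such that for all $n$ and $d$,*

$$\sup_{f\in\mathcal F(\mathbb G_{loc})}E_f\|\hat f_n-f\|_2^2\le CB^2n^{-c\sqrt\rho}.$$

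*The constants are absolute.*

Theorem 3 is proved in Section 5.4. The estimator is that of Definition 1 with a data-dependent dictionary of Hermite expansions. It need not be nonnegative, and taking its positive part only reduces the error.

#### 3.2.2 Mixtures of product densities

For a class $\mathbb H$ of densities on $\mathbf R$ let $\mathbb H^{\otimes d}=\{\psi_1\otimes\dots\otimes\psi_d:\psi_i\in\mathbb H\}$. Put $b=\sup_{\psi\in\mathbb H}\|\psi\|_2$, so that $B=b^d$. Constants may now depend on $\mathbb H$.

**Theorem 4.** *Let $\mathbb H$ be uniformly bounded. Suppose that for some $v\ge1$ and all $0<t\le b$ it has a $t$-net in $L_2$ whose log-cardinality is at most $Ct^{-v}$. Then*

$$R_n(\mathbb H^{\otimes d})\le Cn^{-c\sqrt\rho}.$$

*If there are distinct $\psi,\psi_1\in\mathbb H$ with $\|\psi\|_2=b$ and $\int\psi_1^2/\psi<\infty$, then $\mathbb H^{\otimes d}$ has index $1/2$.*

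For example, $\mathbb H$ may consist of the densities in a Hölder ball on $[0,1]$. Then $\mathcal F(\mathbb H^{\otimes d})$ is a nonparametric latent class model with an unrestricted number of classes.

Translates of a compactly supported kernel do not satisfy the last condition of Theorem 4, and they can be easier. Fix $a\ge1$ and $r>0$. Let $\psi$ be the density proportional to $(1-x^2)_+^a$, and let $\mathbb H_a=\{\psi(\cdot-t):|t|\le r\}$.

**Theorem 5.**

1. *For $a=1$ we have $R_n(\mathbb H_1^{\otimes d})\le Cd\,n^{-c}$.*
2. *For $1<a<3$ the class $\mathbb H_a^{\otimes d}$ has index $(a-1)/(a+1)$.*
3. *For $a>3$ the class $\mathbb H_a^{\otimes d}$ has index $1/2$.*

## 4 Illustrations

### 4.1 The standard Gaussian density

The exponential factor in the earlier bounds is not an artifact of their proofs. The usual estimators fail already at a single component.

**Proposition 1.** *Let $f=\phi_0$, $d\to\infty$ and $n\le e^{d/500}$.*

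1. *Let $\hat f_n$ be the stagewise estimator with $\mathcal D=\mathbb G_{loc}$, $T(\phi)=n^{-1}\sum_i\phi(X^i)$, any $M=M(d)$, and tolerance $\pi_k\epsilon$ at stage $k$, where $\epsilon=o(B^2)$. Then $\liminf B^{-2}E_f\|\hat f_n-f\|_2^2\ge1/30$.*
2. *For any kernel estimator with a nonrandom kernel in $L_2$, $\liminf B^{-2}E_f\|\hat f_n-f\|_2^2\ge1$.*

The proof is in Section 5.5. By Theorem 2, the relative risk of the extrapolated estimator tends to zero over the whole mixture class as soon as $(\log n)/d^{1/3}\to\infty$.

### 4.2 Classical kernels

The table gives the sample size needed for a fixed small relative risk over location mixtures of product kernels.

| Kernel | $\Vert\phi\Vert_\infty/B^2$ | Sample size |
|---|---|---|
| Epanechnikov ($a=1$) | $(5/4)^d$ | $d^{O(1)}$ |
| Biweight ($a=2$) | $(21/16)^d$ | $\exp(\Theta(d^{1/4}))$ |
| Gaussian | $2^{d/2}$ | $\exp(\Theta(d^{1/3}))$ |

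The three base classes are all $d$-dimensional, and the middle column is exponential in each case. Neither quantity determines the difficulty of the problem.

## 5 Proofs

### 5.1 Stagewise minimization and extrapolation

The first lemma is a variant of the argument of Jones (1992), Barron (1993) and Klemelä (2007).

**Lemma 1.** *Let $\eta=\sup_{\phi\in\mathcal D}|T(\phi)-\langle f,\phi\rangle|$. The estimator of Definition 1 satisfies*

$$\|\hat f_n-f\|_2^2\le\inf_{g\in\mathrm{co}(\mathcal D)}\|g-f\|_2^2+4\eta+\frac{8B^2}{M+1}.$$

*Proof.* Up to a term which does not depend on $\phi$, the quantity $\|(1-\pi_k)\tilde f_{k-1}+\pi_k\phi-f\|_2^2$ equals $\Gamma_k(\phi)+2\pi_k(T(\phi)-\langle f,\phi\rangle)$. Hence for every $\phi\in\mathcal D$,

$$\|\tilde f_k-f\|_2^2\le\|(1-\pi_k)\tilde f_{k-1}+\pi_k\phi-f\|_2^2+4\pi_k\eta+\pi_k^2B^2.$$

Average over a random $\phi$ with mean $g\in\mathrm{co}(\mathcal D)$. The first term on the right becomes at most

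$$(1-\pi_k)\|\tilde f_{k-1}-f\|_2^2+\pi_k\|g-f\|_2^2+\pi_k^2B^2.$$

So $x_k=\|\tilde f_k-f\|_2^2-\|g-f\|_2^2-4\eta$ satisfies $x_k\le(1-\pi_k)x_{k-1}+2\pi_k^2B^2$. Since $\pi_0=1$ and $k/(k+1)+1/(k+2)\le1$, induction gives $x_k\le8B^2/(k+2)$. □

**Lemma 2.** *Let $F$ be a holomorphic function on $\Delta$ with values in the closed unit ball of a Hilbert space. Then*

$$\Big\|F(1)-\sum_jc_jF(z_j)\Big\|\le n^{-\delta/40},\qquad\sum_j|c_j|\le6n^{0.09}.$$

*Proof.* Let $\Psi(w)=\prod_j(w_j-w)/(1-w_jw)$. The function $\Psi(0)F(1-w)/(w\Psi(w))$ has residue $F(1)$ at $0$ and residue $-c_jF(z_j)$ at $w_j$. Integrate it over circles which approach the unit circle, where $|\Psi|=1$. This bounds the error by $\Psi(0)\le e^{-\delta m/2}\le n^{-\delta/40}$.

Since $1-w_iw_j\le z_i+z_j$,

$$|c_j|\le2z_j\prod_{i\ne j}\frac{i+j}{|i-j|}=z_j\binom{m+j}{j}\binom mj\le2^{m+j}\binom mj.$$

The sum of these bounds is at most $6^m\le6n^{0.09}$. □

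*Proof of Theorem 1.* We have $|h-\bar h|\le n^{-1/4}h^2$. By Assumption 1 and Lemma 2, for $\phi'\in\mathbb G$,

$$\Big|\sum_jc_j\int\bar h_{\phi,z_j}\phi'-\frac{\langle\phi,\phi'\rangle}{B^2}\Big|\le n^{-\delta/40}+6n^{-0.12}.\tag{4}$$

By linearity (4) also holds with $f$ in place of $\phi'$. Thus $B^{-2}E_f\eta\le n^{-\delta/40}+6n^{-0.12}+6n^{0.34}V_n$, and Lemma 1 applies. □

### 5.2 Upper bounds

In proving the upper bound in (2) we may assume that $\rho^\beta L\ge1$, because $\|\hat f_n-f\|_2\le2B$ always. Then $d\le L^{1+1/\beta}$, so powers of $d$ are negligible compared with powers of $n$.

*Theorem 2.* Let $\mathcal D$ be a countable dense subset of the base class. The first term in Theorem 1 is then zero. For $\phi=N(\mu,\Sigma)$ and $\zeta=z/2\in(0,1)$ put

$$h_{\phi,z}(x)=\frac{1}{(1-\zeta)^{d/2}\sqrt{\det\Sigma}}\exp\Big(-\frac{\zeta\,(x-\mu)^T\Sigma^{-1}(x-\mu)}{2(1-\zeta)}\Big).\tag{5}$$

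Let $\phi'=N(\mu',\Sigma')$. Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and let $\theta_i$ be the coordinates of $\Sigma^{-1/2}(\mu'-\mu)$ in a corresponding orthonormal eigenbasis. Gaussian integration gives

$$\int h_{\phi,z}\phi'=\frac1{\sqrt{\det\Sigma}}\prod_{i=1}^d(1-\zeta+\zeta\lambda_i)^{-1/2}\exp\Big(-\frac{\theta_i^2/2}{\zeta^{-1}-1+\lambda_i}\Big).\tag{6}$$

At $z=1$ this is $\langle\phi,\phi'\rangle/B^2$.

For $z\in\Delta$ we have $x:=\operatorname{Re}\zeta\in(0,1)$ and $\operatorname{Re}\zeta^{-1}>1$. Thus the exponentials in (6) have modulus at most one, and

$$\operatorname{Re}(1-\zeta+\zeta\lambda_i)=1-x+x\lambda_i\ge\lambda_i^x.$$

So the right side of (6) is holomorphic on $\Delta$, with modulus at most $(\det\Sigma)^{-(1-x)/2}(\det\Sigma')^{-x/2}\le1$.

For real $z$ put $z'=2z/(1+\zeta)\in(0,2)$. Then

$$h_{\phi,z}^2=(1-\zeta^2)^{-d/2}(\det\Sigma)^{-1/2}h_{\phi,z'}.$$

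Hence $\int h_{\phi,z}^2\phi'\le e^{z^2d}$ for $z\le1/2$, and Assumption 1 holds with $\delta=\sqrt\rho/5$.

Each function $n^{-1/4}\bar h_{\phi,z}$ is an average of indicators of its level sets, which are ellipsoids or empty. These sets form a class of Vapnik–Chervonenkis dimension $O(d^2)$, so $V_n\le Cd/\sqrt n$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Theorem 1 gives the bound. □

*Theorem 4.* Let $\mathcal D$ consist of the products of elements of a $t$-net contained in $\mathbb H$, where $t=bn^{-1/(10v)}/d$. Replacing one factor at a time shows that $\mathcal D$ is a $Bn^{-1/(10v)}$-net of $\mathbb H^{\otimes d}$. Also $\log\#\mathcal D\le Cd^{1+v}n^{1/10}$. Whenever Assumption 1 holds, Theorem 1 and Remark 2 therefore give

$$R_n(\mathbb H^{\otimes d})\le n^{-1/(5v)}+4n^{-\delta/40}+Cd^{(1+v)/2}n^{-0.11}.\tag{7}$$

For $\phi=\otimes_i\psi_i$ take $h_{\phi,z}(x)=\prod_i(1-zU_i(x_i))$, where $U_i=1-\psi_i/b^2$. Under any density in $\mathbb H$ the mean $u$ of $U_i$ lies in $[0,1]$. The mean of the $i$th factor is $(1-u)+(1-z)u$. This has modulus at most one on $\Delta$, and the product of the means has the required value at $z=1$. The second moment of a factor is at most $1+Cz^2$ for $z>0$. So Assumption 1 holds with $\delta=c\sqrt\rho$. □

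*Theorem 5.* The case $a>3$ follows from Theorem 4. Let $1\le a<3$. We use (7) with $v=1$, and it remains to verify Assumption 1 with $\delta=\gamma\rho^{(a-1)/(a+1)}$, for a small constant $\gamma$.

Write $E_t$ for expectation under $\psi(\cdot-t)$, and put

$$u(t)=1-(\psi*\psi)(t)/b^2,\qquad p(t)=E_t1_{\{|X|>1\}}.$$

The function $u$ is even, and on $|t|\le2r$ we have $u(t)\asymp t^2$ and $p(t)\asymp|t|^{a+1}$. Put $\omega=\rho^{1/(a+1)}$ if $a>1$, and $\omega=0$ if $a=1$. We shall construct a function $U$ such that

$$E_tU=u(t),\qquad\delta^2E_tU^2\le C\gamma^2\big(p(t)+\omega^{a+1}\big),\qquad|t|\le2r,\tag{8}$$

with $C$ independent of $\gamma$.

Suppose this is done. Fix $0<\varepsilon\le1/4$ with $\varepsilon p\le u$ on $[-2r,2r]$, and let

$$W_z(x)=1-zU(x)-\varepsilon(1-z)1_{\{|x|>1\}}.$$

Then $E_tW_z=(1-u)+(1-z)(u-\varepsilon p)$. This has modulus at most one on $\Delta$ and equals $1-u(t)$ at $z=1$. For $0<z\le\delta\le1/2$ and small $\gamma$,

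$$E_tW_z^2\le1-\varepsilon p+2\varepsilon^2p+2\delta^2E_tU^2\le1+2C\gamma^2\omega^{a+1}.$$

Since $d\omega^{a+1}\le L$, the functions $h_{\phi,z}(x)=\prod_iW_z(x_i-t_i)$, for $\phi=\otimes_i\psi(\cdot-t_i)$, satisfy Assumption 1 when $\gamma$ is small.

We now construct $U$. Put $q=\psi(\cdot-1)$, which is supported on $[0,2]$, and $u_+=u1_{[0,\infty)}$. Note that $u(0)=u'(0)=0$.

For $a=1$ we have, in the sense of distributions, $q''=\frac32(\delta_0-\varrho)$. Here $\varrho=1_{[0,2]}\,dx-\delta_2$, and $\delta_x$ is a point mass. Since $\int e^{-2x}d|\varrho|<1$ and $u''$ is bounded,

$$V=\tfrac23\,u_+''*\sum_{j\ge0}\varrho^{*j}$$

is locally bounded, vanishes on $(-\infty,0)$, and satisfies $V*q=u_+$. Put $U(x)=V(x-1)+V(-x-1)$. Then $E_tU=u_+(t)+u_+(-t)=u(t)$. The function $U$ vanishes on $(-1,1)$, so $E_tU^2\le Cp(t)$. This proves (8).

For $1<a<3$ we use the two-sided Laplace transform $\mathcal L$. The function $u'''=-\psi''*\psi'/b^2$ is integrable, so $|\mathcal Lu_+(s)|\le C|s|^{-3}$ for $\operatorname{Re}s>0$. Further, $\mathcal Lq(s)=c\,e^{-s}s^{-a-1/2}I_{a+1/2}(s)$, and the modified Bessel function satisfies

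$$I_{a+1/2}(s)=(2\pi s)^{-1/2}e^s\big(1+O(|s|^{-1})+O(e^{-2\operatorname{Re}s})\big)$$

as $|s|\to\infty$ in the right half-plane (Olver et al., 2010, 10.32.2 and 10.40.5). Hence $|\mathcal Lq(s)|\ge c|s|^{-a-1}$ on some half-plane $\operatorname{Re}s\ge s_0>0$.

Let $\vartheta$ be a smooth even density supported on $[-1,1]$, and let $\vartheta_\omega=\vartheta(\cdot/\omega)/\omega$. Define

$$V(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=s_0}e^{sx}\,\frac{\mathcal L\vartheta_\omega(s)\,\mathcal Lu_+(s)}{\mathcal Lq(s)}\,ds.$$

On the half-plane the integrand is bounded by $Ce^{(x+\omega)\operatorname{Re}s}|s|^{a-2}(1+\omega|s|)^{-4}$. It follows that $|V(x)|\le Ce^{s_0x}\omega^{1-a}$. Moving the contour to the right shows that $V(x)=0$ for $x<-\omega$. The function $V$ is real, and Laplace inversion gives $V*q=\vartheta_\omega*u_+$. Put

$$U(x)=V(x-1)+V(-x-1)+b^{-2}(\vartheta_\omega*\psi-\psi)(x).$$

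The first two terms together have mean $(\vartheta_\omega*u)(t)$, and the last has mean $u(t)-(\vartheta_\omega*u)(t)$. So $E_tU=u(t)$.

Since $\psi$ is Lipschitz and $\delta=\gamma\omega^{a-1}$,

$$\delta|U(x)|\le C\gamma\big(1_{\{|x|\ge1-\omega\}}+\omega^a\big),\qquad|x|\le1+2r.$$

Finally, $E_t1_{\{|X|\ge1-\omega\}}\le C(|t|+\omega)^{a+1}$ and $\omega^{2a}\le\omega^{a+1}$. This proves (8). □

### 5.3 Lower bounds

We use Le Cam's two-point bound in the following form. If $g_0,g_1\in\mathcal F(\mathbb G)$ and $\|g_0-g_1\|_1\le1/n$, then the laws of the samples are within $1/2$ in total variation, and

$$R_n(\mathbb G)\ge\frac{\|g_0-g_1\|_2^2}{16B^2}.\tag{9}$$

The pair is constructed by matching moments, as in Lepski, Nemirovski, and Spokoiny (1999).

**Lemma 3.** *Let $\ell=\lceil L\rceil$. Let $f_p\in\mathcal F(\mathbb G)$, $0\le p\le1$, be continuous in $L_2$. Suppose that:*

1. *$\|f_0\|_2=B$ and $\langle f_p,f_0\rangle\le B^2e^{-\lambda p}$, where $\lambda\ge16\ell$;*
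2. *for some density $f_*$ we have $f_p=f_*\sum_{j\ge0}x(p)^j\xi_j$, where $x:[0,1]\to[-1,1]$ is affine, the $\xi_j$ are orthogonal in $L_2(f_*)$, and $\int\xi_j^2f_*\le e^{-2j}$ for $j>\ell$.*

*Then $R_n(\mathbb G)\ge\frac1{64}e^{-36\ell^2/\lambda}$.*

*Proof.* Let $y(p)=\langle f_p,f_0\rangle/B^2$. Let $P$ be its best uniform approximation on $[0,1]$ of degree at most $\ell$, and let $\mathcal E$ be the error. Put $s=\max\{6\ell/\lambda,2/\sqrt\lambda\}\le1/2$. On $[s^2,1]$ we have $|P|\le\mathcal E+e^{-\lambda s^2}$. By the extremal growth property of the Chebyshev polynomials,

$$1-\mathcal E\le P(0)\le\Big(\frac{1+s}{1-s}\Big)^\ell(\mathcal E+e^{-\lambda s^2})\le e^{3\ell s}\mathcal E+e^{-2}.$$

Here we used $\lambda s^2-3\ell s\ge\lambda s^2/2\ge2$. Since $3\ell s\le18\ell^2/\lambda+1/2$, we obtain $\mathcal E\ge\frac14e^{-18\ell^2/\lambda}$.

By the Hahn–Banach and Riesz theorems there are probability measures $\Pi_0,\Pi_1$ on $[0,1]$ with equal moments up to order $\ell$ and with $\int y\,d(\Pi_0-\Pi_1)=2\mathcal E$. Put $g_i=\int f_p\,d\Pi_i(p)$. Taking the inner product with $f_0$ gives $\|g_0-g_1\|_2\ge2\mathcal EB$. The terms with $j\le\ell$ cancel in $g_0-g_1$, so

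$$\|g_0-g_1\|_1^2\le\int\frac{(g_0-g_1)^2}{f_*}\le4\sum_{j>\ell}e^{-2j}\le n^{-2}.$$

Now apply (9). □

Each base class in Theorems 2, 4 and 5 for which we claim a lower bound contains $\phi,\phi'$ with $\|\phi-\phi'\|_2\ge cB$. Applying (9) to $\phi$ and $\phi+(\phi'-\phi)/(2n)$ gives $R_n\ge c/n^2$. This proves the lower bound in (2) when $d\le C\ell$. We may therefore assume that $d/\ell$ exceeds a large constant.

*Theorem 2.* It suffices to treat $\mathbb G_{sc}$. Let $f_p=N(0,(1+\tau p)I)$ with $\tau^2=\ell/(2e^3d)$, and let $f_*=f_0$. The Hermite expansion has the form $f_p/f_0=\sum_jp^j\xi_j$, where $\xi_j$ collects the terms of degree $2j$. From $\int f_p^2/f_0=(1-\tau^2p^2)^{-d/2}$ we read off that

$$\int\xi_j^2f_0=\binom{d/2+j-1}{j}\tau^{2j}\le\Big(\frac{2ed\tau^2}{\ell}\Big)^j=e^{-2j},\qquad j>\ell.$$

Also $\langle f_p,f_0\rangle/B^2=(1+\tau p/2)^{-d/2}\le e^{-d\tau p/8}$. Lemma 3 applies with $\lambda=c\sqrt{d\ell}$, and $\ell^2/\lambda\le CL\sqrt\rho$. □

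*Theorems 4 and 5.* Let $\psi\in\mathbb H$ have norm $b$, and let $g\in\mathrm{co}(\mathbb H)$. Put

$$f_p=\big((1-p)\psi+pg\big)^{\otimes d},\qquad u_g=1-\frac{\langle g,\psi\rangle}{b^2},\qquad\chi=\int\frac{(g-\psi)^2}{2(g+\psi)}.$$

Take $f_*=f_{1/2}$ and $x(p)=2p-1$. Then $\xi_j$ is the $j$th elementary symmetric polynomial in the variables $((g-\psi)/(g+\psi))(x_i)$. Under $f_*$ these variables are independent, with mean zero and variance $\chi$. So the $\xi_j$ are orthogonal and $\int\xi_j^2f_*=\binom dj\chi^j$. Further, $\langle f_p,f_0\rangle=B^2(1-pu_g)^d$. Thus Lemma 3 applies with $\lambda=du_g$, provided that

$$\chi\le\frac{\ell}{e^3d},\qquad du_g\ge16\ell.\tag{10}$$

For Theorem 4 take $g=(1-t)\psi+t\psi_1$. Then $\chi\le Ct^2$ and $u_g=ct$. The choice $t=c\sqrt{\ell/d}$ satisfies (10) and gives $\ell^2/\lambda\le CL\sqrt\rho$.

For Theorem 5 take $g=\frac12(\psi(\cdot-t)+\psi(\cdot+t))$ with $t>0$ small, so that $u_g\ge ct^2$. Where $1-|x|\ge2t$, Taylor's formula gives $|g-\psi|\le Ct^2(1-|x|)^{a-2}$. The rest of the support has length $O(t)$, and there $g+\psi\le Ct^a$. Hence for $a\ne3$,

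$$\chi\le Ct^4\int_{2t}^1s^{a-4}ds+Ct^{a+1}\le Ct^{a_*},\qquad a_*=\min\{a+1,4\}.$$

Choose $t=c(\ell/d)^{1/a_*}$. Then $\lambda\ge c\ell(d/\ell)^\beta$, where $\beta=1-2/a_*>0$ is the stated index. So (10) holds and $\ell^2/\lambda\le CL\rho^\beta$. □

### 5.4 A fast estimator for location mixtures

Let $f=\int\phi_\theta\,dQ(\theta)$. Put

$$K=18000,\qquad\kappa=c_0\sqrt\rho\,L,\qquad J=\lceil3K\kappa\rceil,$$

where $c_0$ is a small absolute constant. We prove the risk bound $CB^2e^{-\kappa}$. If $\kappa$ is below a large absolute constant we output zero. We may thus assume that $\kappa$ and $n$ are large and that $d\le L^3$.

Let $H_\alpha$ be the Hermite polynomials which are orthonormal under $N(0,I)$, so that

$$e^{\langle v,y\rangle-\|v\|^2/2}=\sum_\alpha\frac{v^\alpha}{\sqrt{\alpha!}}H_\alpha(y).\tag{11}$$

The functions $e_\alpha(x)=\pi^{-d/4}H_\alpha(\sqrt2x)e^{-\|x\|^2/2}$ form an orthonormal basis of $L_2(\mathbf R^d)$. By (11),

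$$A_\alpha:=\frac{\langle f,e_\alpha\rangle}B=\int e^{-\|\theta\|^2/4}\frac{(\theta/\sqrt2)^\alpha}{\sqrt{\alpha!}}\,dQ(\theta),\qquad\sum_\alpha A_\alpha^2\le1.\tag{12}$$

**Lemma 4.** *From $\lceil\sqrt n\rceil$ observations one obtains explicit sample means $\hat A_\alpha$ such that, with probability at least $1-n^{-1/4}$,*

$$\sum_{|\alpha|\le J}(\hat A_\alpha-A_\alpha)^2\le e^{-2K\kappa}.\tag{13}$$

*Proof.* Let $F(z)$ be the vector with coordinates

$$F_\alpha(z)=\int e^{-z\|\theta\|^2/4}\frac{(z\theta/2)^\alpha}{\sqrt{\alpha!}}\,dQ(\theta),\qquad|\alpha|\le J.$$

The squared norm of the integrand is at most $\exp((|z|^2-2\operatorname{Re}z)\|\theta\|^2/4)$, which is at most one on $\Delta$. Also $A_\alpha=2^{|\alpha|/2}F_\alpha(1)$.

For $0<z\le\delta=\sqrt\rho/5$ and $\zeta=z/2$ put

$$h_{\alpha,z}(x)=\Big(\frac\zeta{\sqrt{1-\zeta}}\Big)^{|\alpha|}H_\alpha\Big(\frac x{\sqrt{1-\zeta}}\Big)h_{\phi_0,z}(x),$$

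with $h_{\phi_0,z}$ as in (5). The function $h_{\phi_0,z}\phi_\theta$ is $e^{-\zeta\|\theta\|^2/2}$ times the density of $N((1-\zeta)\theta,(1-\zeta)I)$. Hence $\int h_{\alpha,z}f=F_\alpha(z)$.

Put $s=\zeta^2/(1-\zeta)\le\zeta$. Mehler's formula states that

$$\sum_\alpha s^{|\alpha|}H_\alpha(y)^2=(1-s^2)^{-d/2}e^{s\|y\|^2/(1+s)}.$$

It gives

$$\sum_\alpha h_{\alpha,z}(x)^2\le(1-\zeta)^{-d}(1-s^2)^{-d/2}\exp\Big(-\frac{\zeta-s}{1-\zeta}\|x\|^2\Big).$$

Since $\int e^{-t\|x\|^2}\phi_\theta\le(1+2t)^{-d/2}$ for $t\ge0$,

$$\int\sum_\alpha h_{\alpha,z}^2f\le\big((1-3\zeta^2)(1-s^2)\big)^{-d/2}\le(1-z^2)^{-d/2}\le n^{1/25}.$$

Let $\hat A_\alpha$ be the sample mean of $2^{|\alpha|/2}\sum_jc_jh_{\alpha,z_j}$. By Lemma 2 the bias has norm at most $2^{J/2}e^{-\kappa/(200c_0)}\le\frac12e^{-K\kappa}$. The total variance is at most $36\cdot2^Jn^{-0.28}$. For small $c_0$, Chebyshev's inequality gives (13). □

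The next lemma halves the distance to a point near which $Q$ has mass. Put

$$\hat p_\tau(y)=\sum_{|\alpha|\le J}\hat A_\alpha(\sqrt2\tau)^{|\alpha|}H_\alpha(y),\qquad\hat\mu_\tau(y)=\frac{\nabla\hat p_\tau(y)}{\tau\hat p_\tau(y)},$$

with $\hat\mu_\tau=0$ where the denominator vanishes.

**Lemma 5.** *Suppose that $\|\mu\|\le40\sqrt\kappa$, that $Q\{\|\theta-\mu\|\le2\sqrt\kappa\}\ge e^{-\kappa}$, and that fixed numbers $\hat A_\alpha$ satisfy (13). Let $\tau$ be uniform on $[1/6,1/3]$, and let $Y\sim N(0,I)$ be independent of $\tau$. Then*

$$P\big(\|\hat\mu_\tau(Y)-\mu\|\le20\sqrt\kappa\big)\ge e^{-K\kappa}.$$

*Proof.* Put $\gamma_\tau=\tau^2/2+1/4$. By (11) and (12),

$$p_\tau(y):=\sum_\alpha A_\alpha(\sqrt2\tau)^{|\alpha|}H_\alpha(y)=\int e^{\tau\langle y,\theta\rangle-\gamma_\tau\|\theta\|^2}dQ(\theta).$$

Let $\mu_\tau=\nabla p_\tau/(\tau p_\tau)$.

We first study the shifted variable $Y'=Y+2\gamma_\tau\mu/\tau$, for which

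$$p_\tau(Y')=e^{\gamma_\tau\|\mu\|^2}\int e^{\tau\langle Y,\theta\rangle-\gamma_\tau\|\theta-\mu\|^2}dQ(\theta).\tag{14}$$

The vector $\mu_\tau(Y')$ is the mean of $\theta$ under the tilted measure in (14). For fixed $\tau\ge0$ define

$$\Lambda(\tau)=-E\log\int e^{\tau\langle Y,\theta-\mu\rangle-\gamma_\tau\|\theta-\mu\|^2}dQ(\theta).$$

Write $[\,\cdot\,]$ for the average under the tilted measure. Gaussian integration by parts gives

$$E\langle Y,[\theta-\mu]\rangle=\tau E\big([\|\theta-\mu\|^2]-\|[\theta-\mu]\|^2\big).$$

Therefore

$$\Lambda'(\tau)=\tau E\|\mu_\tau(Y')-\mu\|^2,$$

which is a case of the mismatched estimation identity of Verdú (2010). We have $\Lambda(0)\ge0$. Restricting the integral to the ball $\|\theta-\mu\|\le2\sqrt\kappa$ and using Jensen's inequality gives $\Lambda(1/3)\le\kappa+4\gamma_{1/3}\kappa\le9\kappa/4$. For our random $\tau$ it follows that $E\|\mu_\tau(Y')-\mu\|^2\le81\kappa$.

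The same use of Jensen's inequality in (14) gives $\log p_\tau(Y')\ge-9\kappa/4+\tau\langle Y,\bar\theta\rangle$, where $\bar\theta$ is the conditional mean of $Q$ on the ball. Thus $p_\tau(Y')\ge e^{-3\kappa}$ with probability at least $1/2$. By Markov's inequality, $(\tau,Y')$ belongs with probability at least $1/4$ to

$$\Omega=\{(\tau,y):\|\mu_\tau(y)-\mu\|\le18\sqrt\kappa,\ p_\tau(y)\ge e^{-3\kappa}\}.$$

The squared length of the shift is at most $11\|\mu\|^2\le17600\kappa$. So the likelihood ratio of $(\tau,Y')$ with respect to $(\tau,Y)$ has second moment at most $e^{17600\kappa}$. The Cauchy–Schwarz inequality gives

$$P((\tau,Y)\in\Omega)\ge e^{-17600\kappa}/16.$$

It remains to replace $p_\tau$ by $\hat p_\tau$. Set $\hat A_\alpha=0$ for $|\alpha|>J$. For fixed $\tau\in[1/6,1/3]$, orthogonality gives

$$E\Big(|\hat p_\tau-p_\tau|^2+\frac{\|\nabla\hat p_\tau-\nabla p_\tau\|^2}{\tau^2}\Big)(Y)=\sum_\alpha\Big(1+\frac{|\alpha|}{\tau^2}\Big)(2\tau^2)^{|\alpha|}(\hat A_\alpha-A_\alpha)^2.$$

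The weights are at most $20\cdot2^{-|\alpha|}$, so the sum is at most $20(e^{-2K\kappa}+2^{-J})\le40e^{-2K\kappa}$. Hence $|\hat p_\tau-p_\tau|$ and $\|\nabla\hat p_\tau-\nabla p_\tau\|/\tau$ are both at most $e^{-4\kappa}$, outside an event of probability at most $40e^{(8-2K)\kappa}$. On the rest of $\Omega$, where $\|\mu_\tau\|\le58\sqrt\kappa$,

$$\|\hat\mu_\tau-\mu_\tau\|\le\frac{(1+58\sqrt\kappa)e^{-4\kappa}}{e^{-3\kappa}-e^{-4\kappa}}\le2\sqrt\kappa.$$

This part of $\Omega$ has probability at least $e^{-K\kappa}$. □

*Proof of Theorem 3.* Call a point $\mu$ *heavy* if $Q\{\|\theta-\mu\|\le2\sqrt\kappa\}\ge e^{-\kappa}$. Let $N=\lceil Le^{K\kappa}\rceil$. Let $i_*\ge0$ be the least integer with $40\sqrt\kappa\,2^{i_*}\ge2\sqrt\kappa+\sqrt{2d}$. We use $i_*+2$ disjoint blocks of $\lceil\sqrt n\rceil$ observations.

*The list of centres.* Let $S_0$ consist of $N$ observations from the first block. For $i=1,\dots,i_*$ put $\sigma=2^{i_*-i+1}$ and take a new block. For each $s\in S_{i-1}$ transform the block by

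$$X\mapsto(X-s+\sqrt{\sigma^2-1}\,Z)/\sigma,$$

with independent $Z\sim N(0,I)$. This gives a sample from the location mixture with mixing variable $(\theta-s)/\sigma$. Apply Lemma 4 to it, draw $N$ independent pairs $(\tau,Y)$, and put the $N$ points $s+\sigma\hat\mu_\tau(Y)$ in $S_i$. Let $S=S_{i_*}$.

We check the sizes. Put $t=c_0\sqrt\rho$, so that $\kappa=tL$ and $d/\kappa\le t^{-3}$. Since $i_*+1\le C\log(e+d/\kappa)$,

$$\log N^{i_*+1}+\log\binom{d+J}{J}\le CLt\log(e+t^{-3})+C(\log L)^2\le L/100\tag{15}$$

for small $c_0$ and large $n$. In particular $\#S\le n^{1/100}$, and the blocks are large enough.

Fix a heavy $\mu$. An observation lies within $2\sqrt\kappa+\sqrt{2d}$ of $\mu$ with probability at least $e^{-\kappa}/2$. So $S_0$ contains such a point, except with probability at most $1/n$. If $S_{i-1}$ has a point $s$ within $40\sqrt\kappa\,\sigma$ of $\mu$, then Lemmas 4 and 5 apply, conditionally on the earlier rounds, to $(\mu-s)/\sigma$. They show that $S_i$ has a point within $20\sqrt\kappa\,\sigma$ of $\mu$, except with probability at most $n^{-1/4}+n^{-1}$.

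Let $Q_*$ be the $Q$-mass of the heavy points farther than $40\sqrt\kappa$ from $S$. By Fubini's theorem, $EQ_*\le2(i_*+1)n^{-1/4}\le n^{-1/5}$.

*The dictionary.* For $s\in S$ let $P_s$ be the orthogonal projection onto the span of $e_\alpha(\cdot-s)$, $|\alpha|\le J$. Let $\mathcal D_s$ be the ball of radius $B$ in this span, and let $\mathcal D$ be the disjoint union of the sets $\mathcal D_s$. By (12),

$$B^{-2}\|\phi_\theta-P_s\phi_\theta\|_2^2=P\big(\mathrm{Poisson}(\|\theta-s\|^2/2)>J\big)\le2^{-J}e^{\|\theta-s\|^2/2}.$$

This is at most $e^{-2\kappa}$ when $\|\theta-s\|\le40\sqrt\kappa$.

If $\theta$ is not heavy, then $\int e^{-\|\theta-\theta'\|^2/4}dQ(\theta')\le2e^{-\kappa}$. So the part of $f$ which comes from points that are not heavy has squared norm at most $2B^2e^{-\kappa}$. Since $P_s\phi_\theta\in\mathcal D_s$ and $0\in\mathcal D$,

$$\inf_{g\in\mathrm{co}(\mathcal D)}\|g-f\|_2\le B\big(e^{-\kappa}+\sqrt2e^{-\kappa/2}+Q_*\big).$$

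Apply Lemma 4 to the last block, translated by each $s\in S$. With probability at least $1-n^{-1/5}$ this gives functions $\hat g_s$ in the range of $P_s$ with $\|\hat g_s-P_sf\|_2\le Be^{-K\kappa}$ for all $s$. Use Definition 1 with $T(g)=\langle\hat g_s,g\rangle$ on $\mathcal D_s$ and $M=\lceil e^\kappa\rceil$. On this event $\eta\le B^2e^{-K\kappa}$, and on its complement the loss is at most $4B^2$. Lemma 1 gives the risk bound $CB^2e^{-\kappa}$.

*The cost.* On $\mathcal D_s$ the minimizer of $\Gamma_k$ is the radial projection of $(\hat g_s-(1-\pi_k)P_s\tilde f_{k-1})/\pi_k$ onto the ball. An inner product of two translated Hermite functions is a product of $d$ univariate Gaussian integrals of polynomials. Each such integral takes a number of operations polynomial in $J$. By (15), the coefficient estimates cost $n^{0.52}L^{O(1)}$ operations in total, and all other steps cost at most $n^{0.1}L^{O(1)}$. □

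### 5.5 The usual estimators

*Proof of Proposition 1.* Since $P(\chi_d^2<0.9d)\le e^{-d/400}$, with probability tending to one all observations satisfy $\|X^i\|^2\ge0.9d$. Assume this event. Call $\theta$ *near* if $\|\theta\|\le\sqrt d/20$. For near $\theta$,

$$B^{-2}T(\phi_\theta)\le2^{d/2}\exp\big(-(\sqrt{0.9}-0.05)^2d/2\big)\le e^{-d/20}.$$

On the other hand $B^{-2}T(\phi_{X^1})\ge2^{d/2}/n\to\infty$. So the first chosen centre is not near.

At stage $k\ge1$ the algorithm minimizes $(1-\pi_k)\langle\tilde f_{k-1},\phi_\theta\rangle-T(\phi_\theta)$ up to $\epsilon/2$. This criterion tends to zero as $\|\theta\|\to\infty$. Hence, if the chosen centre $\theta_k$ is near,

$$(1-\pi_k)\langle\tilde f_{k-1},\phi_{\theta_k}\rangle\le B^2e^{-d/20}+\epsilon/2=o(B^2).$$

The final weights are $p_k=2(k+1)/(M(M+1))$. They are at most $2/3$ for $k\ge1$, and $\sum_{i<k}p_i\phi_{\theta_i}\le(1-\pi_k)\tilde f_{k-1}$ pointwise. Expanding the square shows that the part of $\hat f_n$ with near centres has squared norm at most $(2/3+o(1))B^2$. The remaining part has inner product at most $B^2e^{-d/1600}$ with $\phi_0$. Therefore $\|\hat f_n-\phi_0\|_2\ge(1-\sqrt{2/3}-o(1))B$, which proves the first claim.

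For a kernel with Fourier transform $\hat K$, and with $w(\xi)=e^{-\|\xi\|^2}$, the risk is

$$(2\pi)^{-d}\int\big(|1-\hat K|^2w+|\hat K|^2(1-w)/n\big)\,d\xi.$$

Minimizing pointwise over $\hat K$, as in Watson and Leadbetter (1963), bounds the relative risk from below by

$$E\,\frac{1-w(\xi)}{1+(n-1)w(\xi)},\qquad\xi\sim N(0,I/2).$$

This tends to one, because $\|\xi\|^2/d\to1/2$ in probability. □

## 6 Discussion

A rate of convergence which does not depend on the dimension does not by itself make a mixture class tractable. The required sample size is governed by how well the inner products $\langle f,\phi\rangle$ can be recovered from the region where the observations lie. Gaussian mixtures suffer from a curse of dimensionality of order $\exp(\Theta(d^{1/3}))$, and Epanechnikov mixtures do not suffer from it. In both cases the stagewise algorithm with fixed weights is sufficient, once its linear term is corrected.

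We have determined the exponents in (2) only up to constant factors. For fixed $d$ the known rates are more precise, and the constants in Theorem 3 are too large for practical use. For the triweight kernel, $a=3$, Theorem 4 gives an upper bound, but we have not matched it. We also do not know whether the rate for $\mathbb G_{all}$ can be attained in time polynomial in $n$.

## References

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, *39*, 930–945.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, *25*, 3016–3040.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Cook, J. R., & Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, *89*, 1314–1328.

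De, A., O'Donnell, R., & Servedio, R. A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *Proceedings of STOC 2018*.

Do, N. T., & Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, *51*, 62–95.

Gatmiry, K., Kelner, J., & Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., & Smola, A. (2012). A kernel two-sample test. *J. Machine Learning Res.*, *13*, 723–773.

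Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, *20*, 608–613.

Kim, A. K. H., & Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.*, *16*, 1461–1484.

Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Mach. Learn.*, *67*, 169–195.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, *113*, 221–253.

Li, J., & Barron, A. (2000). Mixture density estimation. In *Advances in Neural Information Processing Systems* (vol. 12). MIT Press.

Moitra, A., & Saks, M. (2013). A polynomial time algorithm for lossy population recovery. In *Proceedings of FOCS 2013* (pp. 110–116).

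Olver, F. W. J., Lozier, D. W., Boisvert, R. F., & Clark, C. W. (Eds.) (2010). *NIST handbook of mathematical functions*. Cambridge University Press.

Osipenko, K. Yu. (1976). Best approximation of analytic functions from information about their values at a finite number of points. *Math. Notes*, *19*, 17–23.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. In *Proceedings of COLT 2017*. arXiv:1702.05574.

Rakhlin, A., Panchenko, D., & Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probab. and Statist.*, *9*, 220–229.

Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.*, *16*, 260–280.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, *56*, 3712–3720.

Watson, G. S., & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.*, *34*, 480–491.
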